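# Which non-linear factor models are doubly robust?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust nearest neighbors (DR-NN) estimates an entry $f(u_i,v_t)$ of a noisy, partially observed matrix by combining similar rows with similar columns. For bilinear $f$, its bias is bounded by the product of a row distance and a column distance. For non-linear $f$, the known guarantee is weaker and requires these distances to control the latent factors. We ask which non-linear models retain the product bound. (1) Every real-analytic $f$ does, for all compactly supported factor distributions and with no rank, identifiability or convexity condition. DR-NN therefore has its bilinear guarantee in all such models. (2) For factors with densities bounded below on a cube, the same geometry gives a polynomial-time estimate of an $N\times N$ matrix with squared max-norm error $O(\log N/(pN))$, where $p$ is the sampling rate. This is optimal even if $f$ is known. (3) On the Denjoy–Carleman scale of smoothness, each conclusion holds throughout a class if and only if the class is quasianalytic.

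## 1. Introduction

In matrix completion with a latent factor model, the mean outcome of unit $i\in[N+1]$ at time $t\in[T+1]$ is $\theta_{i,t}=f(u_i,v_t)$. The function $f$ and the factors $u_i,v_t\in\mathbb R^d$ are unknown, and we observe
$$Y_{i,t}=\theta_{i,t}+\varepsilon_{i,t}\qquad\text{only when } A_{i,t}=1. \tag{1}$$
Nearest neighbor (NN) methods estimate $\theta_{i,t}$ from similar units or similar times [9]. Dwivedi, Chin, Tomkins, Klasnja, Murphy and Shah [5] proposed using both. Their DR-NN estimate averages $Y_{i,s}+Y_{j,t}-Y_{j,s}$ over neighbors $j$ of $i$ and $s$ of $t$.

Let $\rho^{\rm unit}$ and $\rho^{\rm time}$ denote mean squared distances between rows and between columns. For bilinear $f$, the squared bias of DR-NN is at most a constant times $\rho^{\rm unit}\rho^{\rm time}$ [5, Cor. 1]. One good set of neighbors then suffices for consistency, and two give a faster rate. For non-linear $f$, the analysis assumes the convexity condition
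$$\rho^{\rm unit}(u,u')\ge c\|u-u'\|^{\alpha},\qquad \rho^{\rm time}(v,v')\ge c\|v-v'\|^{\alpha}, \tag{2}$$
and gives a sum of two bias terms that deteriorates as $\alpha$ grows. Condition (2) fails whenever two factor values produce the same row, as happens with symmetries, redundant parameters or vanishing loadings.

Related conditions recur in later work. Local principal components [6] need an informativeness assumption similar to (2), and the proxies of [7] rely on injectivity and immersion. Two-sided NN [12] needs no such assumption, but its entry-wise bias bound is a sum of fractional powers of the two distances. For analytic $f$ without identifiability, the best rate we know of is the averaged squared error $\log^d(pN)/(pN)$ of singular value thresholding, proved for graphons in [16].

**Our contributions.** We treat double robustness as a property of the model and ask what produces it. Analyticity alone does: the product bound holds for every real-analytic $f$, however degenerate its parametrization. This covers, for example, neural networks of any depth with tanh or softplus activations. It follows from a general inequality that bounds an analytic function by the product of the norms of its slices. We deduce the bilinear guarantee for DR-NN without (2), and we construct a second estimate that attains the optimal max-norm rate. Finally, we locate the boundary of these results. They extend to every quasianalytic Denjoy–Carleman class and fail in every other one.

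**Organization.** Sec. 2 describes the set-up and the estimates, and Sec. 3 states the results. Sec. 4 discusses tensors and related mathematics, and Sec. 5 concludes. The theorems are proved in the appendices.

## 2. Problem set-up and algorithm

### 2.1. Data generating mechanism

**Assumption 1 (Latent factors).** The $u_i$ and $v_t$ are independent draws from distributions $\mu$ and $\nu$ with compact supports $\mathcal U,\mathcal V\subset\mathbb R^d$. The function $f$ is smooth on a neighborhood of $\mathcal U\times\mathcal V$, and $|f|\le D$ on $\mathcal U\times\mathcal V$.

**Assumption 2 (Missingness pattern).** The $A_{i,t}$ are i.i.d. Bernoulli$(p)$, independent of the factors.

**Assumption 3 (Sub-Gaussian noise).** The $\varepsilon_{i,t}$ are i.i.d. and sub-Gaussian, with mean zero and variance $\sigma^2$, and are independent of everything else.

A statement about one entry $(i,t)$ is conditional on $(u_i,v_t)$, which may be any point of $\mathcal U\times\mathcal V$. Constants $c,C$ may depend on $(f,\mu,\nu,D)$ and the noise law, but not on $N$, $T$ or $p$. We take $N$ and $T$ even.

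### 2.2. Algorithm

#### 2.2.1. An intuitive construction

Without noise, the error of one DR-NN summand is the double difference
$$\Delta f(u,u';v,v')=f(u,v)-f(u',v)-f(u,v')+f(u',v').$$
Condition (2) controls it by passing through latent distances. Here is an informal reason why that step can be avoided.

Move $(u,u')$ along a curve with parameter $z$, and $(v,v')$ along a curve with parameter $\zeta$. Suppose the row difference vanishes to exact order $z^a$ and the column difference to exact order $\zeta^b$. Then the Taylor series of $\Delta f$ is divisible by $z^a$ and by $\zeta^b$, hence by $z^a\zeta^b$. This is a product bound, and it never uses closeness of $u$ to $u'$. Resolution of singularities reduces the general case to this one.

The same reasoning applies to the difference between one row and a linear combination of a few others. This suggests matching a unit to small *groups* of units.

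#### 2.2.2. DR-NN and group NN for missing and noisy data

Following [5, Rem. 2], split the units other than $i$ into halves $\mathbf N_1,\mathbf N_2$ and the times other than $t$ into halves $\mathbf T_1,\mathbf T_2$, independently of the data.

**DR-NN [5].** For $j\in\mathbf N_1$, let $\hat\rho^{\rm unit}(j)$ be the average of $(Y_{i,s}-Y_{j,s})^2$ over those $s\in\mathbf T_1$ at which both entries are observed. For $s\in\mathbf T_2$, define $\hat\rho^{\rm time}(s)$ likewise from $(Y_{j,t}-Y_{j,s})^2$, $j\in\mathbf N_2$. Given thresholds $\eta_1,\eta_2$, put
$$\mathbf S^{\rm unit}=\{j\in\mathbf N_1:\hat\rho^{\rm unit}(j)\le\eta_1\},\qquad \mathbf S^{\rm time}=\{s\in\mathbf T_2:\hat\rho^{\rm time}(s)\le\eta_2\}.$$
With sums over $(j,s)\in\mathbf S^{\rm unit}\times\mathbf S^{\rm time}$, the estimate is
$$\hat\theta^{\rm DR}_{i,t}=\frac{\sum A_{i,s}A_{j,t}A_{j,s}(Y_{i,s}+Y_{j,t}-Y_{j,s})}{\sum A_{i,s}A_{j,t}A_{j,s}}. \tag{3}$$

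**Group NN.** Here $N=T$, and $p,d,D$ are known. Write $n=N/2$, $\epsilon=\sqrt{\log N/(pN)}$ and $Z_{j,s}=A_{j,s}Y_{j,s}/p$.

Let $m=\binom{2d-1}{d}$ be the dimension of the polynomials of degree less than $d$ on $\mathbb R^d$. Fix small disjoint closed cubes $B_1,\dots,B_m\subset[0,1]^d$ such that interpolation by these polynomials is uniquely solvable for any choice of one node in each. Let $W$ bound the $\ell_1$ norm of the Lagrange weights, over all such nodes and all evaluation points in $[0,1]^d$. A *group* is a vector with at most $m$ nonzero entries and $\ell_1$ norm at most $W$.

1. Let $\hat P$ be the best rank-$\lceil1/\epsilon\rceil$ approximation of $Z$ on $\mathbf N_2\times\mathbf T_1$ in Frobenius norm, with entries then clipped to $[-D,D]$.
2. For a group $w\in\mathbb R^{\mathbf N_1}$, define
$$\hat d(w)=\max_{l\in\mathbf N_2}\Big|\frac1n\sum_{s\in\mathbf T_1}\hat P_{l,s}\Big(Z_{i,s}-\sum_jw_jZ_{j,s}\Big)\Big|.$$
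3. Choose $k=\lceil\sqrt N\rceil$ groups in turn, each minimizing $\hat d$ among the groups whose support avoids the earlier ones. Let $\bar w$ be their average.
4. Obtain $\bar\omega\in\mathbb R^{\mathbf T_2}$ symmetrically, testing $(Z_{l,t}-\sum_s\omega_sZ_{l,s})_{l\in\mathbf N_2}$ against the columns of $\hat P$. Return
$$\hat\theta^{\rm G}_{i,t}=\sum_{j\in\mathbf N_1}\sum_{s\in\mathbf T_2}\bar w_j\bar\omega_sZ_{j,s}.$$

Each selection solves $O(N^m)$ linear programs, so the running time is polynomial for fixed $d$. The ingredients are borrowed: a spectral pilot as in [4], the max-inner-product distance of [17], and donor weights in the spirit of synthetic control [1].

## 3. Main results

### 3.1. Set-up for analysis

We use population versions of the distances in [5]:
$$\rho^{\rm unit}(u,u')=\|f(u,\cdot)-f(u',\cdot)\|^2_{L^2(\nu)},\qquad \rho^{\rm time}(v,v')=\|f(\cdot,v)-f(\cdot,v')\|^2_{L^2(\mu)}.$$

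**Definition 1 (Doubly robust model).** The model $(f,\mu,\nu)$ is *doubly robust* if there is $K<\infty$ such that
$$\Delta f(u,u';v,v')^2\le K\,\rho^{\rm unit}(u,u')\,\rho^{\rm time}(v,v')\qquad\text{for all }u,u'\in\mathcal U,\ v,v'\in\mathcal V. \tag{4}$$

**Smoothness classes.** Let $1=M_0\le M_1\le\cdots$ be log-convex, with $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. The Denjoy–Carleman class $C^M$ consists of the smooth $g$ such that, on each compact set and for some $a,b>0$,
$$|\partial^\kappa g|\le a\,b^{|\kappa|}\,|\kappa|!\,M_{|\kappa|}\qquad\text{for all multi-indices }\kappa.$$
It contains the analytic functions and is closed under products, composition and differentiation [2].

The class is *quasianalytic* if a member with zero Taylor series at one point of a connected domain must vanish identically. By the Denjoy–Carleman theorem, this holds exactly when $\sum_{k\ge1} M_{k-1}/(kM_k)=\infty$. The choice $M_k\equiv1$ gives the real-analytic functions. The choice $M_k=\prod_{j=1}^k\log^a(e+j)$ with $a>0$ is quasianalytic exactly when $a\le1$.

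### 3.2. A product inequality

**Theorem 3.1 (Product inequality for quasianalytic functions).** *Let $q\ge2$, and let $\mu_1,\dots,\mu_q$ be probability measures on Euclidean spaces with compact supports $X_1,\dots,X_q$. Let $G$ belong to a quasianalytic class $C^M$ on a neighborhood of $X=\prod_aX_a$. For $x_a\in X_a$, let $R_a(x_a)$ be the $L^2(\bigotimes_{b\ne a}\mu_b)$ norm of the slice of $G$ with $a$-th argument $x_a$.*

*(a) There is $C<\infty$ such that $|G(x)|\le C\prod_{a=1}^qR_a(x_a)$ for all $x\in X$.*

*(b) For $q=2$, the nonzero slices $G(x_1,\cdot)|_{X_2}$ with $x_1\in X_1$, each divided by its sup norm, form a relatively compact subset of $C(X_2)$.*

See App. A for the proof. The measures are unrestricted apart from compact support. They may be discrete, singular or fractal.

Apply (a) to $G=\Delta f$ with the measures $\mu\otimes\mu$ and $\nu\otimes\nu$. Then $R_1(u,u')^2$ is twice the $\nu$-variance of $f(u,\cdot)-f(u',\cdot)$, so it is at most $2\rho^{\rm unit}(u,u')$. The same holds for $R_2$, which gives the following result.

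**Corollary 1 (Quasianalytic models are doubly robust).** *If $f$ belongs to a quasianalytic class, in particular if $f$ is real-analytic, then (4) holds for all compactly supported $\mu$ and $\nu$.*

### 3.3. Non-asymptotic guarantee for DR-NN

Define the expected neighbor counts
$$S_1(r)=N\mu\{u:\rho^{\rm unit}(u_i,u)\le r\},\qquad S_2(r)=T\nu\{v:\rho^{\rm time}(v_t,v)\le r\}.$$
For $\delta\in(0,1)$ and a sufficiently large constant $C_0$, put $L=\log(NT/\delta)$, $e_1=C_0\sqrt{L/T}/p$ and $e_2=C_0\sqrt{L/N}/p$.

**Theorem 3.2 (DR-NN without convexity).** *Let Assumptions 1–3 hold with $f$ in a quasianalytic class. Take $\eta_a=2\sigma^2+r_a+e_a$ for $a=1,2$, where $r_a\ge0$ and $p^2S_a(r_a)\ge C_0L$. With probability at least $1-\delta$,*
$$(\hat\theta^{\rm DR}_{i,t}-\theta_{i,t})^2\le2K(r_1+2e_1)(r_2+2e_2)+\frac{C\log(2/\delta)}p\Big(\frac1{S_1(r_1)}+\frac1{S_2(r_2)}\Big).$$

See App. B for the proof. The bound has the form of the bilinear guarantee [5, Cor. 1], with $K$ in place of the inverse eigenvalues of the factor covariances. In particular, the bias vanishes as soon as either $r_1+e_1$ or $r_2+e_2$ does and the other stays bounded.

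**Corollary 2 (Error rates for DR-NN).** *In this setting, let $N=T$ and fix $p$. Suppose $S_1(r),S_2(r)\ge cNr^\beta$ for small $r$, where $\beta>0$. Then $\eta_1=\eta_2=2\sigma^2+2N^{-1/(2+\beta)}$ gives*
$$(\hat\theta^{\rm DR}_{i,t}-\theta_{i,t})^2=O_P\big(N^{-2/(2+\beta)}\big).$$
*For any $\mu,\nu$ and almost every $(u_i,v_t)$, one may take $\beta=d/2$, which gives the rate $N^{-4/(d+4)}$.*

The first claim follows by substitution, since $e_a=o(N^{-1/(2+\beta)})$. For the second, note that $\rho^{\rm unit}(u,u')\le C\|u-u'\|^2$. Moreover, balls satisfy $\liminf_{h\to0}h^{-d}\mu(B(u,h))>0$ for $\mu$-almost every $u$, by differentiation of measures [10, Thm. 2.12]. The same holds for times.

Under (2), the exponent in [5, Cor. 3] is $\min\{4/(4+\alpha\beta),\,2/\alpha\}$. Cor. 2 gives its value at $\alpha=2$ whatever the true $\alpha$ is, and also when (2) fails altogether. This cannot be obtained by reparametrizing the factors.

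**Example 1 (No good parametrization).** Take $f(u,v)=u_1v_1e^{u_2v_2}$ with uniform factors on $[0,1]^2$, where subscripts denote coordinates. Suppose $f(u,v)=\tilde f(a(u),b(v))$, where $a,b$ take values in a Euclidean space, $\tilde f$ has bounded Hessian, and the new factors satisfy (2) with $\alpha<4$. Then $\|a(u)-a(0)\|\le Cu_1^{2/\alpha}$, so
$$f(u,\cdot)=\big\langle a(u)-a(0),\nabla_a\tilde f(a(0),b(\cdot))\big\rangle+O(u_1^{4/\alpha}).$$
Divide by $u_1$ and let $u_1\to0$. All the functions $v\mapsto v_1e^{u_2v_2}$ would then lie in one finite-dimensional space, but they are linearly independent.

### 3.4. Optimal guarantee in max norm

**Theorem 3.3 (Max-norm rate for quasianalytic models).** *Let Assumptions 1–3 hold with $f$ in a quasianalytic class. Suppose $\mathcal U=\mathcal V=[0,1]^d$, the measures $\mu,\nu$ have densities bounded below, $N=T$, and $pN/\log N\to\infty$.*

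*(a) For all large $N$, with probability at least $1-1/N$,*
$$\max_{i,t}(\hat\theta^{\rm G}_{i,t}-\theta_{i,t})^2\le\frac{C\log N}{pN}.$$

*(b) Suppose $f$ is not constant on $\mathcal U\times\mathcal V$ and the noise is Gaussian with $\sigma>0$. Then every estimate, even one that knows $(f,\mu,\nu)$, has squared max-norm error at least $c\log N/(pN)$ with probability tending to one.*

See App. C for the proof. An unknown analytic function of infinite rank thus costs only a constant factor over a known function of rank one. When $pN$ grows polynomially, (a) replaces the $\log^d$ factor of [16] by a single logarithm, and it controls every entry instead of the average. Unlike in [16], the constant depends on the individual model.

### 3.5. Necessity of quasianalyticity

**Theorem 3.4 (Failure without quasianalyticity).** *Let $C^M$ be a class that is not quasianalytic. Take $d=1$, uniform factors on $[0,1]$, $N=T$, $p=1$ and standard Gaussian noise. There is $f\in C^M(\mathbb R^2)$ with the following properties.*

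*(a) The model is not doubly robust.*

*(b) Along a sequence of $N$, the following holds for any deterministic thresholds and any target with $u_i,v_t\le1/2$. With probability tending to one, (3) is undefined or has squared error at least $N^{-1/2}/\log^2N$.*

*(c) Along a sequence of $N$, every estimate has squared max-norm error that, divided by $\log N/N$, tends to infinity in probability.*

See App. D for the proof. Part (b) should be compared with the rate $N^{-4/5}$ of Cor. 2. Together, the results show that the following four properties of a class $C^M$ are equivalent:

- the class is quasianalytic;
- all its models are doubly robust;
- DR-NN attains the rate of Cor. 2 for all its members;
- the rate of Thm. 3.3(a) is attainable for all its members.

## 4. Discussion

### 4.1. Triple robustness for tensors

A triply robust estimate for trilinear tensors is proposed in [5, Sec. 5.1]. For a general model $f(u,v,w)$, the noiseless error of one of its summands is the alternating sum $\Delta^3f$ over the eight corners of $\{u,u'\}\times\{v,v'\}\times\{w,w'\}$.

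Let $\rho_a$ be the squared $L^2$ distance between the two slices in mode $a$. For $G=\Delta^3f$, the triangle inequality gives $R_a\le4\sqrt{\rho_a}$. Thm. 3.1 with $q=3$ therefore shows that $(\Delta^3f)^2\le C\rho_1\rho_2\rho_3$ in every quasianalytic tensor model with compactly supported factors. The same argument applies to tensors of any order.

### 4.2. Relation to analytic geometry and singular learning

Dividing a family of functions by a monomial after resolving its parameter space is a known device. It underlies Watanabe's standard form of the log-likelihood ratio [15], and it appears for quasianalytic functions in [3, Sec. 5]. Uniform comparisons of norms within families of analytic functions are studied as Bernstein inequalities [11]. Thm. 3.1(b) is close to these ideas.

To our knowledge, Thm. 3.1(a) and its converse in Thm. 3.4(a) are new. The additional difficulty in (a) is to divide in several groups of variables at once, although each slice is controlled only on an arbitrary compact support.

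## 5. Conclusion

Double robustness of nearest neighbors needs neither bilinearity nor identifiable factors. Within the Denjoy–Carleman scale, it holds throughout a class exactly when the class is quasianalytic.

The characterization concerns classes, so an individual non-analytic model can still be doubly robust. The guarantees are for a fixed model with i.i.d. factors, whereas [5] conditions on the factors. Finally, our proof gives no explicit value of $K$. Some dependence on the model is unavoidable: already the bilinear model $u_1v_1+\lambda u_2v_2$ with uniform factors requires $K\ge c\lambda^{-2}$. Effective bounds on $K$ for specific families, and a practical implementation of group NN, remain open.

## Appendix A. Proof of Thm. 3.1: Product inequality for quasianalytic functions

### A.1. Preliminaries

We use resolution of singularities in the following form. It is [3, Thm. 3.1], which extends [2] to ideals that need not be finitely generated.

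**Resolution.** *Let $C^M$ be quasianalytic. Let $\mathcal F$ be any family of $C^M$ functions on a connected open set containing $0\in\mathbb R^k$, not all identically zero. There are a neighborhood $O$ of $0$, a $k$-dimensional $C^M$ manifold $O'$, and a proper surjective $C^M$ map $\varphi:O'\to O$ (a finite composite of blowings-up) with the following property. At each point of $O'$, in suitable coordinates $z$ centered there, the germs $g\circ\varphi$ for $g\in\mathcal F$ generate the same ideal as a single monomial $z^\gamma$.*

Cubes in this appendix are open and centered at $0$. Call a smooth function $h$ on a cube $Q$ *$\gamma$-flat* if $\partial_{z_j}^bh=0$ on $Q\cap\{z_j=0\}$ for all $j$ and all $b<\gamma_j$. For such $h$, Taylor's theorem applied to one variable at a time gives
$$h(z)=z^\gamma\,\partial^\gamma h(\xi)/\gamma!\qquad\text{for some $\xi$ with }|\xi_j|\le|z_j|\text{ for all }j. \tag{5}$$

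**Lemma 1 (A chart along a sequence).** *Let $C^M$ be quasianalytic and let $\mathcal F\subset C^M(\Omega)$, with $\Omega$ open. Let $(x_n)$ converge in $\Omega$, and suppose no $x_n$ is a common zero of $\mathcal F$. After passing to a subsequence, there are a cube $Q\subset\mathbb R^k$ with $k\ge0$, a $C^M$ map $\pi:Q\to\Omega$, points $z_n\to0$ with $\pi(z_n)=x_n$, and $\gamma\in\mathbb N^k$ such that:*

*(i) a function in $C^M(Q)$ that vanishes at $z_n$ for infinitely many $n$ is identically zero;*

*(ii) $g\circ\pi$ is $\gamma$-flat for every $g\in\mathcal F$, and $\partial^\gamma(g\circ\pi)(0)\ne0$ for some $g\in\mathcal F$.*

*Proof.* Call $(Q,\pi,(z_n))$ a *lift* if $\pi$ is $C^M$ and, along some subsequence, $z_n\to0$ and $\pi(z_n)=x_n$. A translation provides a lift. Let $k$ be the smallest dimension of a lift. If $k=0$, both claims are trivial, so assume $k\ge1$.

Given a lift of dimension $k$ and a nonzero family on $Q$, we can *refine* the lift as follows. Resolve the family near $0$. By surjectivity, choose preimages of the $z_n$ for large $n$. By properness, a subsequence of these converges. Coordinates centered at its limit give a new lift of dimension $k$, in which the pulled-back family generates the ideal $(z^\gamma)$ at $0$.

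Every lift of dimension $k$ satisfies (i). Otherwise some $h\not\equiv0$ vanishes along a subsequence of $(z_n)$. Restrict to that subsequence and refine using $\{h\}$. Then $h$ becomes $z^\gamma$ times a function that is nonzero near $0$. Hence some coordinate of the new points is zero infinitely often. Restricting to that coordinate hyperplane gives a lift of dimension $k-1$, a contradiction.

Now refine a lift of dimension $k$ using $\mathcal F\circ\pi$, which is nonzero by hypothesis. The new lift still satisfies (i). Each $g\circ\pi$ is divisible by $z^\gamma$ near $0$. So the derivatives in the definition of flatness vanish near $0$ on each slice $Q\cap\{z_j=0\}$, and by quasianalyticity they vanish on the whole slice. Since the germs generate $(z^\gamma)$, one of the quotients $(g\circ\pi)/z^\gamma$ is nonzero at $0$. This proves (ii). ∎

### A.2. Proof of part (a)

We may assume that $G$ is defined on a product of open sets $\Omega_a\supset X_a$. Suppose (a) fails. Then there is a convergent sequence $x^{(n)}\in X$ with
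$$|G(x^{(n)})|>n\prod_aR_a(x^{(n)}_a). \tag{6}$$
In particular, $G(x^{(n)})\ne0$.

Write $X_{-a}=\prod_{b\ne a}X_b$, and let $\mathcal F_a$ consist of the functions $x_a\mapsto G(x_a,y)$ for $y\in X_{-a}$. Apply Lem. 1 to $\mathcal F_a$ and $(x_a^{(n)})$, for $a=1,\dots,q$ in turn. Its conclusions survive passage to subsequences. We thus obtain $Q_a,\pi_a,z_a^{(n)},\gamma_a$ along one common subsequence. Put $c_{a,n}=(z_a^{(n)})^{\gamma_a}$.

**Lower bound on the slices.** By (ii) and (5), we have $c_{a,n}\ne0$ and
$$\frac{G(x_a^{(n)},y)}{c_{a,n}}\longrightarrow\psi_a(y):=\frac1{\gamma_a!}\,\partial_z^{\gamma_a}G(\pi_a(z),y)\Big|_{z=0}\qquad\text{uniformly in }y\in X_{-a}. \tag{7}$$
The convergence is uniform because the derivative is jointly continuous and $X_{-a}$ is compact. By (ii), the continuous function $\psi_a$ is nonzero somewhere on $X_{-a}$. This set is the support of $\bigotimes_{b\neq a}\mu_b$, so $\psi_a$ has positive $L^2$ norm. Hence, for large $n$,
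$$R_a(x_a^{(n)})\ge c\,|c_{a,n}|. \tag{8}$$

**Upper bound on $G$.** Let $H(z_1,\dots,z_q)=G(\pi_1(z_1),\dots,\pi_q(z_q))$. We claim that $H$ is $(\gamma_1,\dots,\gamma_q)$-flat on $\prod_aQ_a$.

Fix a block $a$, a coordinate $j$ of that block, an order $r<\gamma_{a,j}$, and a point $z_a$ with $z_{a,j}=0$. Regard $\partial^r_{z_{a,j}}H$ as a $C^M$ function of the remaining blocks. By (ii), it vanishes whenever $\pi_b(z_b)\in X_b$ for all $b\ne a$. In particular, it vanishes at $(z_b^{(n_b)})_{b\ne a}$ for every choice of indices $n_b$ in our subsequence. Applying (i) to one block at a time shows that it vanishes identically. This proves the claim.

By (5), $|G(x^{(n)})|=|H(z^{(n)})|\le C\prod_a|c_{a,n}|$ for large $n$. Together with (8), this contradicts (6).

### A.3. Proof of part (b)

Take a sequence of nonzero slices $G(x_1^{(n)},\cdot)|_{X_2}$. Pass to a subsequence along which $x_1^{(n)}$ converges, and apply Lem. 1 to $\mathcal F_1$. Then (7) holds with $\psi_1\ne0$. Along a further subsequence, $c_{1,n}$ has constant sign, and the normalized slices converge uniformly to $\pm\psi_1/\|\psi_1\|_\infty$. ∎

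## Appendix B. Proof of Thm. 3.2: DR-NN without convexity

We follow the bias–variance decomposition of [5, App. A], with Cor. 1 supplying the bias bound. For $C_0$ and $C$ large, each event below fails with probability at most $\delta/20$.

### B.1. Bound on the bias

By the Chernoff bound, every $j\in\mathbf N_1$ shares at least $p^2T/4$ observed times in $\mathbf T_1$ with unit $i$. Given $u_j$ and the missingness pattern, the terms $(Y_{i,s}-Y_{j,s})^2$ are i.i.d. and sub-exponential, with mean $\rho^{\rm unit}(u_i,u_j)+2\sigma^2$. Since $p^2T\ge C_0L$, Bernstein's inequality and a union bound give
$$|\hat\rho^{\rm unit}(j)-\rho^{\rm unit}(u_i,u_j)-2\sigma^2|\le e_1\qquad\text{for all }j\in\mathbf N_1.$$
Thus $\mathbf S^{\rm unit}$ contains every $j\in\mathbf N_1$ with $\rho^{\rm unit}(u_i,u_j)\le r_1$, and all its members have $\rho^{\rm unit}(u_i,u_j)\le r_1+2e_1$. Another Chernoff bound gives $|\mathbf S^{\rm unit}|\ge S_1(r_1)/4$. The same statements hold for times.

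The noiseless part of $\theta_{i,t}-\hat\theta^{\rm DR}_{i,t}$ is an average of the terms $\Delta f(u_i,u_j;v_t,v_s)$. By (4), its square is at most $K(r_1+2e_1)(r_2+2e_2)$.

### B.2. Bound on the variance

Condition on the factors and on the entries used to form the neighbor sets. None of those entries appears in the summands of (3). Let
$$J=\{j\in\mathbf S^{\rm unit}:A_{j,t}=1\},\qquad I=\{s\in\mathbf S^{\rm time}:A_{i,s}=1\}.$$
Chernoff bounds give $|J|\ge pS_1(r_1)/8$ and $|I|\ge pS_2(r_2)/8$, so $p|I|,p|J|\ge C_0L/8$. Given $I$ and $J$, they also show that every row sum and column sum of $(A_{j,s})_{J\times I}$ is within a factor two of its mean.

On these events, the coefficients of $\varepsilon_{j,t}$, $\varepsilon_{i,s}$ and $\varepsilon_{j,s}$ in (3) are at most $4/|J|$, $4/|I|$ and $1/|J|$ in absolute value, respectively. Within each of the three families, the absolute values sum to one. The sum of all squared coefficients is therefore at most $5/|J|+4/|I|$. The sub-Gaussian tail bound and $(x+y)^2\le2x^2+2y^2$ finish the proof. ∎

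## Appendix C. Proof of Thm. 3.3: Max-norm rate for quasianalytic models

### C.1. Proof of part (a)

Fix $(i,t)$. Each event below fails with probability $O(N^{-4})$, uniformly in $(u_i,v_t)$, so a union bound over entries completes the proof.

**Noise.** Given the factors, the entries of $\Xi=Z-\Theta$ are independent and centered, with $\mathbb E|\Xi_{j,s}|^b\le b!\,C^bp^{1-b}$ for $b\ge2$. For fixed coefficients $a_{j,s}$, Bernstein's inequality gives, with probability at least $1-N^{-6}$,
$$\Big|\sum a_{j,s}\Xi_{j,s}\Big|\le C\Big(\|a\|_2\sqrt{\log N/p}+\|a\|_\infty\log N/p\Big). \tag{9}$$

**Pilot.** Let $P$ and $\Xi'$ be the restrictions of $\Theta$ and $\Xi$ to $\mathbf N_2\times\mathbf T_1$. The matrix Bernstein inequality [13, Thm. 6.2], with variance parameter $Cn/p$ and scale $C/p$, gives
$$\|\Xi'\|_{\rm op}\le C\big(\sqrt{n\log N/p}+\log N/p\big)\le Cn\epsilon.$$
Put $r=\lceil1/\epsilon\rceil$. Rounding the unit factors to a grid gives a matrix $P_r$ of rank at most $r$ with $\|P_r-P\|_F\le Cnr^{-1/d}$. The unclipped pilot $\tilde P$ fits $Z$ at least as well as $P_r$, so
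$$\|\tilde P-P\|_F^2\le\|P_r-P\|_F^2+2\sqrt{2r}\,\|\Xi'\|_{\rm op}\big(\|\tilde P-P\|_F+\|P_r-P\|_F\big).$$
Clipping cannot increase the error. Since $\epsilon\to0$,
$$\|\hat P-P\|_F\le\|P_r-P\|_F+2\sqrt{2r}\,\|\Xi'\|_{\rm op}=o(n). \tag{10}$$

**The matching distance controls the sup norm.** For a group $w$, let $g_w=f(u_i,\cdot)-\sum_jw_jf(u_j,\cdot)$. Apply Thm. 3.1(b) to
$$G\big((x_0,\dots,x_m,w),v\big)=f(x_0,v)-\sum_{a=1}^mw_af(x_a,v),$$
with $X_1=[0,1]^{d(m+1)}\times[-W,W]^m$. The closure $\mathcal G$ of its normalized nonzero slices is a compact subset of $C([0,1]^d)$ that does not depend on $N$.

Let $(Fg)(u)=\int f(u,v)g(v)\,d\nu(v)$. Suppose $Fg=0$ on $[0,1]^d$ for some $g\in\mathcal G$. Then $g$ is orthogonal to every row $f(u,\cdot)$. It is also a uniform limit of linear combinations of rows, so $\int g^2d\nu=0$. This contradicts $\|g\|_\infty=1$. By compactness, there is $c_0>0$ such that $\|Fg\|_{L^2(\mu)}\ge4c_0$ for all $g\in\mathcal G$.

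The empirical version of this norm is
$$\Psi(g)=n^{-3/2}\big\|P\,(g(v_s))_{s\in\mathbf T_1}\big\|_2.$$
For fixed $g\in\mathcal G$, apply Hoeffding's inequality first over times and then over units. This gives $\Psi(g)\ge3c_0$ with probability at least $1-Cne^{-cn}$. Since $\Psi$ is $D$-Lipschitz in sup norm, a finite $(c_0/D)$-net gives $\Psi\ge2c_0$ on all of $\mathcal G$. Using (10), for large $N$ and every group $w$,
$$\max_l\Big|\frac1n\sum_s\hat P_{l,s}g_w(v_s)\Big|\ge\Psi(g_w)-\frac{\|\hat P-P\|_F}n\|g_w\|_\infty\ge c_0\|g_w\|_\infty.$$

Given the factors, $\hat P$ is independent of the rows in $\mathbf N_1\cup\{i\}$. So (9) gives $|n^{-1}\sum_s\hat P_{l,s}\Xi_{j,s}|\le C\epsilon$ for all $l$ and all such rows $j$. Consequently, simultaneously for all groups,
$$c_0\|g_w\|_\infty-C\epsilon\le\hat d(w)\le D\|g_w\|_\infty+C\epsilon. \tag{11}$$

**Good groups exist.** Take a subcube of $[0,1]^d$ that contains $u_i$ and has side $h=C_1N^{-1/(2d)}$. Rescale $B_1,\dots,B_m$ into it. For $C_1$ large, the Chernoff bound shows that each rescaled cube contains the factors of more than $mk$ units of $\mathbf N_1$. At every selection step, each cube therefore has an unused unit.

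The Lagrange weights of these units at $u_i$ form an available group $w$ that reproduces polynomials of degree less than $d$. Taylor's theorem gives $\|g_w\|_\infty\le Ch^d\le C\epsilon$. By (11), the selected group also satisfies $\|g_w\|_\infty\le C\epsilon$. Averaging gives $\|g_{\bar w}\|_\infty\le C\epsilon$, and the same argument applies to $\bar\omega$.

**Final error.** Since $\|\bar\omega\|_1\le W$,
$$\Big|\theta_{i,t}-\sum_{j,s}\bar w_j\bar\omega_s\theta_{j,s}\Big|\le\Big|\theta_{i,t}-\sum_s\bar\omega_s\theta_{i,s}\Big|+W\|g_{\bar w}\|_\infty\le C\epsilon.$$
The selected groups have disjoint supports. So $a_{j,s}=\bar w_j\bar\omega_s$ satisfies $\|a\|_2\le W^2/k$ and $\|a\|_\infty\le W^2/k^2$. No entry of $\mathbf N_1\times\mathbf T_2$ was used to choose the weights. As $k^2\ge N$, (9) bounds the noise term by $C\epsilon$. ∎

### C.2. Proof of part (b)

**Lemma 2 (Many two-point tests).** *Let $N=T$, let the noise be $\mathcal N(0,\sigma^2)$, and let $\mu$ have density at least $c_1>0$ on $[0,1]^d$. Let a set $E$, a vector $h$ and a number $b>0$ depend on $N$, with $E,E+h\subset[0,1]^d$ and Lebesgue measure $|E|\ge N^{-1/4}$. Put $g_x=f(x+h,\cdot)-f(x,\cdot)$. Suppose that, with probability tending to one, all $x\in E$ satisfy*
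$$p\sum_sg_x(v_s)^2\le\sigma^2\log N,\qquad\max_s|g_x(v_s)|\ge2b.$$
*Then every estimate has max-norm error at least $b$ with probability tending to one.*

*Proof.* The density of $\mu$ is at least $(c_1/2)(\mathbf 1_E+\mathbf 1_{E+h})$. We may therefore generate each $u_j$, with probability $c_1|E|$, as $x_j+\beta_jh$, where $x_j$ is uniform on $E$ and $\beta_j$ is a fair bit. With probability tending to one, at least $c_1N^{3/4}/2$ units are of this type.

Reveal all latent information except the bits. The rows are now independent testing problems, each with Kullback–Leibler divergence at most $\frac12\log N$. By the inequality $\int\min(dP,dQ)\ge\frac12e^{-{\rm KL}(P,Q)}$ [14, Lem. 2.6], each has Bayes error at least $\frac14N^{-1/2}$. The probability of recovering all the bits is thus at most
$$(1-\tfrac14N^{-1/2})^{c_1N^{3/4}/2}\to0.$$
An estimate with max-norm error below $b$ would recover them all. ∎

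Since $f$ is not constant, after exchanging units and times if necessary, some partial derivative in $u$ is bounded away from zero on a product of interior balls $B\times B'$. Let $E$ be the ball concentric with $B$ with half its radius. Let $h$ point in that coordinate direction and have length $c\epsilon$, with $c$ small.

The first condition of Lem. 2 holds because $f$ is Lipschitz. The second holds with $b=c'\epsilon$ as soon as some $v_s$ lies in $B'$. This proves (b). ∎

## Appendix D. Proof of Thm. 3.4: Failure without quasianalyticity

### D.1. Construction and proof of part (a)

We use [8, Thm. 1.3.5]. For a positive, nonincreasing, summable sequence $(a_k)_{k\ge0}$, the infinite convolution of the uniform densities on $[0,a_k]$ is a smooth density supported in $[0,\sum a_k]$. Its $k$-th derivative is bounded by $2^k/(a_0\cdots a_k)$.

The sequence $b_k=M_{k-1}/(kM_k)$ is decreasing, and it is summable because the class is not quasianalytic. Also $b_1\cdots b_k=1/(k!M_k)$. Take $a_k=2b_{\max(k,k_0)}$. Its sum tends to zero as $k_0\to\infty$, so we obtain bumps of arbitrarily short support.

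Choose disjoint intervals $I_\ell\subset(1/2,1)$. Translating and normalizing the bumps gives $\phi_\ell\ge0$ supported in $I_\ell$, with $\max\phi_\ell=1$ and $|\phi_\ell^{(k)}|\le\Lambda_\ell\,k!M_k$ for all $k$ and some $\Lambda_\ell<\infty$. Let $E_\ell=\{\phi_\ell\ge1/2\}$. Choose even $N_\ell\to\infty$ so fast that, with $\lambda_\ell=N_\ell^{-1/4}(\log N_\ell)^{-1/2}$,
$$|E_\ell|\ge(\log N_\ell)^{-1/8}\qquad\text{and}\qquad\sum_\ell\lambda_\ell\Lambda_\ell^2<\infty.$$
Define
$$f(u,v)=\sum_\ell\lambda_\ell\,\phi_\ell(u)\,\phi_\ell(v).$$
Log-convexity gives $M_jM_k\le M_{j+k}$, so $f\in C^M(\mathbb R^2)$.

Let $u=v$ maximize $\phi_\ell$, and let $u'=v'=0$. Then $\Delta f=\lambda_\ell$, while both distances are at most $\lambda_\ell^2$. So (4) would force $K\ge\lambda_\ell^{-2}$ for every $\ell$. This proves (a).

### D.2. Proof of part (b)

Take $N=N_\ell$ and $n=N/2$. The target row and column have mean zero. Put $y=(Y_{i,s})_{s\in\mathbf T_1}$ and $\vartheta(u)=(f(u,v_s))_{s\in\mathbf T_1}$.

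Given $y$ and these time factors, the units of $\mathbf N_1$ are selected independently. A unit with factor $u$ is selected with probability $\chi(\|y-\vartheta(u)\|)$, where
$$\chi(a)=\mathbb P\big(\|a\mathbf e+\zeta\|^2\le n\eta_1\big),\qquad\zeta\sim\mathcal N(0,I_n),$$
and $\mathbf e$ is the first coordinate vector. The function $\chi$ is nonincreasing on $[0,\infty)$.

Shifting $\zeta$ by $\tau\mathbf e$ has likelihood ratio $e^{\tau\zeta_1-\tau^2/2}$. For $0\le\tau\le C/\log N$ and large $N$, this ratio is at least $3/4$ unless $\zeta_1<-2\sqrt{\log N}$. Hence
$$\chi(a+\tau)\ge\tfrac34\big(\chi(a)-N^{-2}\big). \tag{12}$$

The bumps have disjoint supports, so the vectors $\vartheta(u)$ lie on at most $n$ lines through the origin. These lines are independent of $y\sim\mathcal N(0,I_n)$. With probability tending to one, $\|y\|^2\ge n/2$ and the projection of $y$ on each line has length at most $2\sqrt{\log N}$.

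On this event, put $a=(\|y\|^2-4\log N)^{1/2}$. Then $\|y-\vartheta(u)\|\ge a$ for every $u$. For $u\in E_\ell$,
$$\|y-\vartheta(u)\|^2\le a^2+8\log N+N\lambda_\ell^2,\qquad\text{so}\qquad\|y-\vartheta(u)\|\le a+C/\log N.$$

We now apply Chernoff bounds in two cases. Each conclusion holds with probability tending to one.

- If $n\chi(a)\le\sqrt N$, then $|\mathbf S^{\rm unit}|\le2\sqrt N$.
- Otherwise, $|\mathbf S^{\rm unit}|\le2n\chi(a)$. By (12), at least $n|E_\ell|\chi(a)/4$ selected units have factors in $E_\ell$. They make up a fraction at least $|E_\ell|/8$ of the set.

The same alternative holds for $\mathbf S^{\rm time}$.

Condition on the factors and the two sets, and suppose both sets are nonempty. The error of (3) is then Gaussian. Its variance is at least $1/|\mathbf S^{\rm unit}|+1/|\mathbf S^{\rm time}|$. Its mean is minus the average of $\theta_{j,s}\ge0$ over the product of the two sets.

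If either set falls in the first case, the standard deviation is at least $N^{-1/4}/\sqrt2$. Otherwise the absolute mean is at least $\lambda_\ell|E_\ell|^2/256$. In both cases, one of these two quantities is at least $b=cN^{-1/4}(\log N)^{-3/4}$. Such a Gaussian has density at most $C/b$ on $[-b/2,b/2]$. Its probability of lying within $N^{-1/4}/\log N$ of zero is therefore $O((\log N)^{-1/4})$. This proves (b).

### D.3. Proof of part (c)

For large $\ell$, choose an even $N=N_\ell'$ with
$$\tfrac14\le\lambda_\ell^2|I_\ell|\,N/\log N\le\tfrac12.$$
Then $N\ge\sqrt{N_\ell}$, so $|I_\ell|\ge|E_\ell|\ge N^{-1/4}$. With probability tending to one, at most $2|I_\ell|N$ time factors lie in $I_\ell$, and at least one lies in $E_\ell$.

Lem. 2 therefore applies with $E=E_\ell$, $h=-1/2$ and $b=\lambda_\ell/8$. With probability tending to one, every estimate has squared max-norm error at least
$$\frac{\lambda_\ell^2}{64}\ge\frac1{256\,|I_\ell|}\cdot\frac{\log N}N.$$
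Since $|I_\ell|\to0$, this proves (c). ∎
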